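# Momentum Provably Enhances the Stability of the NGN Step-size: Sharp Bounds for Single-Sample Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

NGN-M combines the NGN step-size with heavy-ball momentum. In experiments it tolerates larger values of the step-size hyperparameter $c$ than either ingredient alone, yet its guarantee requires small momentum $\beta$ and shows no benefit from it. We prove such a benefit for non-separable logistic regression with one sample per step and feature norms bounded above and below. As $c\to\infty$, the long-run loss tends to infinity for NGN and for SGD with fixed momentum. For NGN-M with any $\beta\in(0,1)$ it stays bounded, and its supremum over $c\ge3$ has order $1/\beta$. Under an additional density condition on the data, the long-run loss has order
$$\min\Big\{\tfrac1\beta,\ \big(\tfrac{\log^2c}{\beta}\big)^{1/3},\ (c\log^2c)^{1/4}\Big\}$$
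for all $c\ge3$ and $\beta\in[0,1)$, up to data-dependent constants. The analysis rests on a convex surrogate hidden in the NGN step. This surrogate also removes the small-momentum restriction for single-sample training of linear models with smooth, convex, log-concave losses. Finally, for homogeneous networks of degree $m$ with cross-entropy loss and arbitrary batches, we show that the iterates grow at most like $\sqrt K$ over $K$ steps, for every finite $c$ and every $\beta\le(m-1)/(m+1)$.

## 1 Introduction

An optimizer is easy to tune when its loss remains moderate even at step-sizes that are far too large. The NGN step-size of Orvieto and Xiao (2024) pursues this goal by shrinking a nominal step-size $c$ whenever the gradient is large relative to the loss. Islamov, Ajroldi, Orvieto and Lucchi (2025) added heavy-ball momentum and called the result NGN-M. Their main empirical finding is that momentum widens the usable range of $c$ further.

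Their convergence theorem does not explain this finding. For $L$-smooth convex losses it assumes
$$\frac{\beta}{1-\beta}\le\min\Big\{cL,\ \frac1{2(1+cL)(1+2cL)}\Big\}.\tag{1}$$
This excludes the value $\beta=0.9$ used in their experiments and forces $\beta\to0$ as $c$ grows. They leave stability under large momentum, and the non-convex case, as open problems.

Removing (1) would only show that momentum does no harm. To show that it helps, one needs a lower bound for NGN and a smaller upper bound for NGN-M on the same problem. We prove both for logistic regression, the simplest model trained with cross-entropy.

We make four contributions.

1. **A separation.** On every non-separable logistic regression problem with feature norms bounded above and below, single-sample NGN-M has long-run loss $\mathcal O(1/\beta)$ uniformly in $c\in[3,\infty]$. The long-run loss is $\Omega(\log c)$ for NGN and $\Omega((1-\beta)c)$ for SGD with momentum (Theorem 1).

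2. **The exact order.** If the data also satisfy a density condition, we obtain matching upper and lower bounds jointly in $c\ge3$ and $\beta$ (Theorem 2).

3. **Arbitrary momentum on linear models.** For smooth, convex, log-concave losses and one sample per step, NGN-M satisfies a convergence bound for every $c$ and every $\beta<1$ (Theorem 3).

4. **A non-convex growth bound.** On degree-$m$ homogeneous networks with cross-entropy loss and any batches, the iterates grow at most like $\sqrt K$ if $c<\infty$ and $\beta\le(m-1)/(m+1)$ (Theorem 4).

## 2 Related Works

**Step-size stability.** The bounds for the stochastic Polyak step-size (Loizou et al., 2021) and for NGN (Orvieto and Xiao, 2024) hold for every value of the hyperparameter. Without interpolation, they grow with it. Schaipp, Gower and Taylor (2026) compare these methods with SGD through a stability index. Their framework excludes momentum, and the index depends on the losses along the trajectory, so it does not decide whether those losses stay bounded as $c\to\infty$.

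**Polyak-type step-sizes with momentum.** Oikonomou and Loizou (2025) restrict $\beta$ when the step-size cap is constant. Zhang, Shi and Gu (2026) allow every $\beta$ after scaling the Polyak step by $(1-\sqrt\beta)^2$, and their error term grows with the cap. Gower et al. (2025) obtain last-iterate rates from momentum, given the batch losses at a solution. We know of no earlier proof that momentum makes the loss of a Polyak-type method bounded in its hyperparameter when it is otherwise unbounded.

**Surrogates and reflections.** Orabona and D'Orazio (2025) view Polyak steps as gradient steps on a surrogate with a varying step-size. For linear systems, Kaczmarz steps are constant-step SGD on a reweighted quadratic, which Loizou and Richtárik (2020) use to analyze momentum. Our Lemma 1 gives a constant-step representation of NGN for non-quadratic losses. Doubled Kaczmarz steps are reflections and preserve the distance to the solution (Steinerberger, 2021). The same geometry drives our lower bounds.

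**Table 1.** Guarantees for large $c$ without interpolation. The first two rows cover more problems but give only upper bounds.

| Result | Setting | Momentum | Long-run loss |
|---|---|---|---|
| Orvieto and Xiao (2024) | smooth convex | $\beta=0$ | bound grows with $c$ |
| Islamov et al. (2025) | smooth convex | condition (1) | $\mathcal O(c^3)$ |
| Theorem 2 | logistic, one sample, density condition | $\beta=0$ | $\Theta(c^{1/4}\sqrt{\log c})$ |
| Theorem 1 | logistic, one sample, non-separable | any $\beta\in(0,1)$ | $\mathcal O(1/\beta)$, tight over $c$ |

## 3 How Momentum Interacts with the NGN Step-size

### 3.1 The Algorithm

Let $f_k\ge0$ be the loss sampled at step $k$, and let $g^k=\nabla f_k(x^k)$. Starting from $x^{-1}=x^0$, NGN-M iterates
$$\gamma_k=\Big(\frac1c+\frac{\|g^k\|^2}{2f_k(x^k)}\Big)^{-1},\qquad p^k=\gamma_kg^k,\qquad x^{k+1}=x^k-(1-\beta)p^k+\beta(x^k-x^{k-1}).$$
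We allow $c=\infty$ and set $p^k=0$ if $g^k=0$. NGN is the case $\beta=0$. SGD with momentum (SGDM) replaces $\gamma_k$ by $c$. With $t_k=\gamma_k/c\in[0,1]$, the definition of $\gamma_k$ gives
$$\gamma_k\|g^k\|^2=2(1-t_k)f_k(x^k).\tag{2}$$

### 3.2 Why Does NGN Need Help?

Consider the batch cross-entropy of a model whose logits $h$ have a Jacobian $J$ satisfying Euler's identity $Jx=mh$. Linear models have $m=1$. Bias-free ReLU networks with $m$ layers satisfy the identity with that $m$ (see Lyu and Li, 2020).

Let $\pi$ be the softmax of $h$ and $y$ the label. Then $\langle\pi,h\rangle-h_y$ equals the loss minus the entropy of $\pi$. Writing $H_k$ for the mean entropy over the batch, we get $\langle g^k,x^k\rangle=m(f_k(x^k)-H_k)$. By (2),
$$\|x^k-p^k\|^2-\|x^k\|^2=2\gamma_k\big[mH_k-(m-1+t_k)f_k(x^k)\big].\tag{3}$$

For $m=1$ and $c=\infty$, the right-hand side is positive. On a badly misclassified sample, the step is almost a reflection across the decision boundary and barely changes the norm. Correctly classified samples push the iterate outward, and nothing pulls it back. We will show that momentum supplies the missing contraction.

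## 4 Theoretical Analysis of NGN-M

### 4.1 Problem Formulation and Notation

In Theorems 1–3, each step uses one sample, drawn independently, and $f=\mathbb E f_k$. We write
$$F_K=\frac1K\sum_{k=0}^{K-1}\mathbb Ef(x^k),\qquad\lambda=\frac\beta{1-\beta}.$$

For logistic regression, let $a$ be the feature vector multiplied by minus its label, so that
$$f(x)=\mathbb E\log\big(1+e^{\langle a,x\rangle}\big).$$
The law of $a$ may be an empirical distribution.

**Assumption 1.** There is $\alpha>0$ with $\alpha\le\|a\|\le1$ almost surely, and $\rho:=\min_{\|\theta\|=1}\mathbb E\max\{\langle a,\theta\rangle,0\}>0$.

The condition $\rho>0$ is non-separability: every non-zero classifier errs with positive probability.

**Assumption 2.** There is $\nu\in(0,1]$ such that, for every unit vector $\theta$, the variable $\langle a,\theta\rangle$ has a density that is at most $1/\nu$ everywhere and at least $\nu$ on $[-\nu,0]$.

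For example, both assumptions hold in dimension $d\ge2$ if the features have a density bounded above and below on a spherical shell of outer radius one, and the labels follow a logistic model.

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\alpha$ and $\rho$, and on $\nu$ when Assumption 2 is in force. They never depend on $c,\beta,K$ or $x^0$. We use $1/0=\log\infty=\infty$ and $1/\infty=0$.

### 4.2 Stability and Convergence Guarantees

**Theorem 1.** Consider single-sample logistic regression under Assumption 1, and let $c\in[3,\infty]$.

(a) For every $\beta\in(0,1)$ and $K\ge1$, NGN-M satisfies
$$F_K\lesssim\frac1\beta\Big(1+\frac{(1+\|x^0\|)^2}{\beta(1-\beta)K}\Big).$$

(b) For every $\beta\in[0,1)$, NGN-M satisfies $\liminf_KF_K\gtrsim\min\{1/\beta,\log c\}$. If $\beta=0$ and $c=\infty$, then $\mathbb Ef(x^K)\gtrsim K$.

(c) For every $\beta\in[0,1)$ and finite $c$, SGDM satisfies $\liminf_KF_K\ge(1-\beta)c\rho^2/8$.

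**Theorem 2.** Consider single-sample logistic regression under Assumptions 1 and 2. For all $c\in[3,\infty]$ and $\beta\in[0,1)$, NGN-M satisfies
$$\liminf_KF_K\ \asymp\ \limsup_KF_K\ \asymp\ \min\Big\{\frac1\beta,\ \Big(\frac{\log^2c}\beta\Big)^{1/3},\ \big(c\log^2c\big)^{1/4}\Big\}.$$

We comment on these results. $(i)$ The lower bounds hold on every problem satisfying the assumptions, so the comparison does not depend on a constructed example. $(ii)$ Neither NGN nor momentum alone keeps the loss bounded in $c$, while their combination does. $(iii)$ The order in Theorem 2 is non-increasing in $\beta$. $(iv)$ For small $\beta$, it follows the NGN curve until $c\approx\beta^{-4/3}$, up to logarithms. It then grows only like $(\log c)^{2/3}$ and becomes flat at $\log c=1/\beta$. $(v)$ These are statements about stability. They do not say that the loss at large $c$ is close to $\min f$.

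The next result covers other losses. Call $\ell:\mathbb R\to[0,\infty)$ *admissible* if it is convex and $C^1$ and, on $\{\ell>0\}$, it is $C^2$ with $\ell'\ne0$ and $\ell\ell''\le(\ell')^2$. The last condition is log-concavity. The squared and squared hinge losses are admissible. So is the logistic loss, for which the condition reads $\log(1+e^u)\le e^u$.

**Theorem 3.** Let $f=\frac1n\sum_if_i$, where each $f_i(x)=\ell_i(\langle a_i,x\rangle)$ is $L$-smooth, $\ell_i$ is admissible and $a_i\neq0$. Let $x^*$ minimize $f$, with value $f^*$. For every $\beta\in[0,1)$ and $c\in(0,\infty)$, single-sample NGN-M satisfies
$$F_K-f^*\le\frac{(1+cL)^2}{K}\Big(\frac{\|x^0-x^*\|^2}{2c}+\lambda f(x^0)\Big)+cL(2+cL)f^*.$$
If $f^*=0$, then for every $c\in(0,\infty]$,
$$F_K\le\frac{(1+2\lambda)\max\{2/c,L\}\,\|x^0-x^*\|^2}{K}.$$

Condition (1) is therefore unnecessary on this class. Taking $c\propto1/\sqrt K$ gives the rate $\mathcal O(1/\sqrt K)$ for any fixed $\beta$. When $f^*=0$, the bound is the same for all $c\ge2/L$.

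For deeper models, (3) contains a contraction term of its own, which can absorb the effect of momentum without convexity.

**Theorem 4.** Consider cross-entropy with $Q\ge2$ classes and logits satisfying $Jx=mh$, where $m>1$. Let $c<\infty$ and $\beta\le(m-1)/(m+1)$. For every sequence of batches, NGN-M satisfies
$$\|x^K\|^2\le\|x^0\|^2+2mcK\log Q,$$
$$(m-1-2\lambda)\sum_{k<K}\gamma_kf_k(x^k)\le\frac{\|x^0\|^2}2+m\log Q\sum_{k<K}\gamma_k.$$

The default $\beta=0.9$ is covered once $m\ge19$. SGDM can grow doubly exponentially in the same setting when $m\ge3$ (Appendix E). Theorem 4 bounds growth and does not assert convergence.

**Key Ingredients of the Proof.** On a linear model, the mean NGN step is the gradient of a convex function $\Psi$ that is $2$-smooth for every $c$. NGN-M is thus SGDM on $\Psi$ with step-size one.

The standard momentum analysis produces a Bregman divergence between consecutive iterates and discards it. Here it is the only source of contraction that survives as $c\to\infty$. Lemma 3 bounds its sum from below, without strong convexity and uniformly as $\beta\to1$.

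Informally, at radius $R\le c$ and under Assumption 2, the squared norm changes per step by
$$\underbrace{\min\{R,\log^2c/R\}}_{\text{correctly classified samples}}\ -\ \underbrace{R^3/c}_{\text{incomplete reflections}}\ -\ \underbrace{\beta R^2}_{\text{momentum}}.$$
Balancing these terms suggests Theorem 2. Appendix D proves it by combining two drift inequalities, one for the squared norm and one for the norm.

## 5 Conclusion and Future Work

For single-sample logistic regression on non-separable data, momentum makes the long-run loss of NGN bounded in the step-size hyperparameter. Under a density condition, we determined the size of this effect up to constants.

The main limitation is the batch size. When one NGN step-size is computed for a whole batch, the step need not be a gradient field. For the batch loss $(x_1^2+4x_2^2)/2$, the step-size equals $c/(1+c)$ on one axis and $c/(1+4c)$ on the other, so it varies along level sets. Whether Theorem 1(a) extends to such batches, or to multi-class and deep models, remains open. The dependence of the constants on the data geometry also deserves study.

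# Appendix

## A Equivalent Formulations of NGN-M

We use the moving-average form of momentum (Ghadimi et al., 2015; Sebbouh et al., 2021). Put $v^k=x^k-x^{k-1}$ and $z^k=x^k+\lambda v^k$. Then $v^0=0$, $z^0=x^0$, and substitution gives
$$v^{k+1}=\beta v^k-(1-\beta)p^k,\qquad z^{k+1}=z^k-p^k,\qquad x^{k+1}=\beta x^k+(1-\beta)z^{k+1}.\tag{4}$$
In particular, $x^K$ is a convex combination of $z^0,\dots,z^K$ with deterministic weights.

For $j\in\{1,2\}$, convexity gives $\|v^{k+1}\|^j\le\beta\|v^k\|^j+(1-\beta)\|p^k\|^j$. Summing,
$$\sum_{k<K}\|v^k\|^j\le\sum_{k<K}\|p^k\|^j.\tag{5}$$
For any fixed $w$, expanding squares gives
$$\|z^{k+1}-w\|^2-\|z^k-w\|^2=\|x^k-p^k-w\|^2-\|x^k-w\|^2-2\lambda\langle p^k,v^k\rangle.\tag{6}$$

For a loss $\ell(u)$ with $u=\langle a,x\rangle$, the NGN step is
$$p(x)=\varphi_s(u)\frac a{\|a\|^2},\qquad s=c\|a\|^2,\qquad\varphi_s=\Big(\frac1{s\ell'}+\frac{\ell'}{2\ell}\Big)^{-1},\tag{7}$$
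with $\varphi_s=0$ on $\{\ell=0\}$.

## B Technical Lemmas

We use the following fact (Nesterov, 2018, Theorem 2.1.5). If $\phi$ is convex and $L$-smooth, then
$$\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\ge\frac1{2L}\|\nabla\phi(y)-\nabla\phi(x)\|^2.\tag{8}$$
This section applies to the settings of Theorems 1–3. Each iterate is a bounded random variable there, so all expectations are finite.

**Lemma 1 (Convex surrogate).** If $\ell$ is admissible, then $\varphi_s$ is non-decreasing and $2$-Lipschitz for every $s\in(0,\infty]$. Consequently $\mathbb Ep(x)=\nabla\Psi(x)$ for a convex, $2$-smooth function $\Psi$. If $c<\infty$, then $\Psi(x)-\inf\Psi\le cf(x)$.

*Proof.* On $\{\ell>0\}$, put $t=\varphi_s/(s\ell')$ and $\chi=\ell\ell''/(\ell')^2$. Both lie in $[0,1]$, and $1-t=\varphi_s\ell'/(2\ell)$. Differentiating (7),
$$\varphi_s'=\varphi_s^2\Big(\frac{\ell''}{s(\ell')^2}+\frac{(\ell')^2-\ell\ell''}{2\ell^2}\Big)=2(1-t)\big[\chi t+(1-\chi)(1-t)\big]\in[0,2].$$
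The zero set of $\ell$ is a closed interval, possibly empty. If $u_0$ lies in it and $\ell(u)>0$, convexity gives $|\varphi_s(u)|\le2\ell(u)/|\ell'(u)|\le2|u-u_0|$. Thus $\varphi_s$ is continuous on $\mathbb R$, which proves the first claim.

Define
$$\Psi(x)=\mathbb E\Big[\|a\|^{-2}\int_0^{\langle a,x\rangle}\varphi_s(u)\,du\Big].$$
Each function inside the expectation is convex and $2$-smooth, with gradient $p(x)$.

Finally, $\varphi_s$ lies between $0$ and $s\ell'$. For $u'<u$, this gives
$$\int_{u'}^u\varphi_s\le s\int_{u'}^u\max\{\ell',0\}=s\Big(\ell(u)-\min_{[u',u]}\ell\Big)\le s\ell(u).$$
The case $u'>u$ is symmetric. Dividing by $\|a\|^2$ and averaging proves the last claim. ∎

Whenever $\Psi$ is bounded below, we shift it so that $\inf\Psi=0$. Define
$$G^k=\nabla\Psi(x^k),\qquad N_w(x)=\mathbb E\|x-p(x)-w\|^2-\|x-w\|^2,$$
$$D_k=\Psi(x^{k-1})-\Psi(x^k)+\langle G^k,v^k\rangle.$$
Then $D_0=0$, and $D_k\ge\frac14\|G^k-G^{k-1}\|^2$ by (8).

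**Lemma 2 (Energy identity).** For every $w$ and $K\ge1$,
$$\mathbb E\Big[\|z^K-w\|^2+2\lambda\Psi(x^{K-1})+2\lambda\sum_{k<K}D_k\Big]=\|x^0-w\|^2+2\lambda\Psi(x^0)+\sum_{k<K}\mathbb EN_w(x^k).$$

*Proof.* Take expectations in (6). Since the sample at step $k$ is independent of the past,
$$\mathbb E\langle p^k,v^k\rangle=\mathbb E\langle G^k,v^k\rangle=\mathbb E\big[\Psi(x^k)-\Psi(x^{k-1})+D_k\big].$$
Now sum over $k<K$. ∎

Let $S_K$ denote either side of this identity for $w=0$.

**Lemma 3 (Dissipation due to momentum).** Suppose $\inf\Psi=0$. For every $\varepsilon\in(0,1]$,
$$\beta\varepsilon\sum_{k<K}\mathbb E\|G^k\|^2\le2\beta\varepsilon^2\sum_{k<K}\mathbb E\langle G^k,x^k\rangle+S_K+\tfrac12S_{K+1}+\Psi(x^0).$$

*Proof.* We first bound the velocities, using a finite-time form of a fluctuation-dissipation relation (Yaida, 2019). By (4),
$$\mathbb E\langle x^k,v^{k+1}\rangle=\beta\,\mathbb E\langle x^k,v^k\rangle-(1-\beta)\mathbb E\langle G^k,x^k\rangle.$$
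Substitute
$$2\langle x^k,v^{k+1}\rangle=\|x^{k+1}\|^2-\|x^k\|^2-\|v^{k+1}\|^2,\qquad2\langle x^k,v^k\rangle=\|x^k\|^2-\|x^{k-1}\|^2+\|v^k\|^2.$$
Summing over $k<K$ and dropping non-positive terms gives
$$\sum_{k=1}^K\mathbb E\|v^k\|^2\le2(1-\beta)\sum_{k<K}\mathbb E\langle G^k,x^k\rangle+\mathbb E\big[\|x^K\|^2-\beta\|x^{K-1}\|^2\big].$$
By (4) and convexity, $\|x^K\|^2-\beta\|x^{K-1}\|^2\le(1-\beta)\|z^K\|^2$. Hence
$$\sum_{k=1}^K\mathbb E\|v^k\|^2\le(1-\beta)\Big(2\sum_{k<K}\mathbb E\langle G^k,x^k\rangle+\mathbb E\|z^K\|^2\Big).\tag{9}$$

Next, let $T_k=\mathbb E\langle G^k,v^k\rangle$. Pairing the first equation of (4) with $G^k$ gives
$$(1-\beta)\mathbb E\|G^k\|^2=\beta T_k-T_{k+1}+\mathbb E\langle G^{k+1}-G^k,v^{k+1}\rangle.\tag{10}$$
Since $T_k=\mathbb E[\Psi(x^k)-\Psi(x^{k-1})+D_k]$, with $\Psi\ge0$, $D_k\ge0$ and $D_0=0$,
$$\sum_{k<K}(\beta T_k-T_{k+1})\le\beta\,\mathbb E\Psi(x^{K-1})+(1-\beta)\Psi(x^0).$$
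Young's inequality gives $\langle G^k-G^{k-1},v^k\rangle\le D_k/\varepsilon+\varepsilon\|v^k\|^2$.

Sum (10), multiply by $\lambda\varepsilon$, and use (9) together with $\lambda(1-\beta)=\beta$. We obtain
$$\beta\varepsilon\sum_{k<K}\mathbb E\|G^k\|^2\le2\beta\varepsilon^2\sum_{k<K}\mathbb E\langle G^k,x^k\rangle+\mathbb E\big[\|z^K\|^2+\lambda\Psi(x^{K-1})\big]+\lambda\sum_{k=1}^K\mathbb ED_k+\Psi(x^0).$$
By Lemma 2, the second term on the right is at most $S_K$ and the third is at most $S_{K+1}/2$. ∎

## C Convergence for Arbitrary Momentum: Proof of Theorem 3

Fix $x$ and a sample $i$ with $f_i(x)>0$. Write $g=\nabla f_i(x)$, let $\gamma$ be the NGN step-size, and put $t=\gamma/c$. Non-negativity and smoothness give $\|g\|^2\le2Lf_i(x)$, so $t\ge1/(1+cL)$ for finite $c$. By convexity and (2),
$$-2\gamma\langle g,x-x^*\rangle+\gamma^2\|g\|^2\le2\gamma f_i(x^*)-2\gamma tf_i(x)\le2cf_i(x^*)-\frac{2cf_i(x)}{(1+cL)^2}.$$
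If $f_i(x)=0$, the step vanishes and the final bound still holds. Thus
$$N_{x^*}(x)\le2c\big(f^*-f(x)/(1+cL)^2\big).$$
The left-hand side of Lemma 2 is non-negative, and $\Psi(x^0)\le cf(x^0)$. Rearranging proves the first bound.

Now suppose $f^*=0$. Every $f_i$ and its gradient vanish at $x^*$, so (8) gives $\langle g,x-x^*\rangle\ge f_i(x)+\|g\|^2/(2L)$. By (2),
$$-2\gamma\langle g,x-x^*\rangle+\gamma^2\|g\|^2\le-2f_i(x)\Big(\gamma t+\frac{1-t}L\Big).$$
The bracket is at least $c/4$ if $t\ge1/2$, and at least $1/(2L)$ otherwise. Hence $N_{x^*}(x)\le-\min\{c/2,1/L\}f(x)$. Also $\nabla\Psi(x^*)=0$, so $x^*$ minimizes $\Psi$ and $\Psi(x^0)\le\|x^0-x^*\|^2$. Lemma 2 gives the second bound. ∎

## D Stability on Logistic Regression: Proofs of Theorems 1 and 2

Throughout, $c\in[3,\infty]$. The letters $C$ and $\delta$ denote positive constants of the kind hidden by $\lesssim$. Write $x=\|x\|\theta$ with $\theta$ a unit vector, and set
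$$R=1+\|x\|,\qquad r=\min\{R,c\},\qquad\Lambda=\log c,\qquad\omega(R)=\beta r+\frac{r^2}c.$$
Let $R_k=1+\|x^k\|$. Since $\langle a,\theta\rangle\le1$, Assumption 1 implies
$$\mathbb P(\langle a,\theta\rangle\ge\rho/2)\ge\rho/2\quad\text{for every unit vector }\theta.\tag{11}$$
We have $\rho\|x\|\le f(x)\le R$, and (11) gives $f(x)\ge\frac\rho2\log2$. Therefore $f(x)\asymp R$.

### D.1 One-step Estimates

Let $\ell(u)=\log(1+e^u)$, $\sigma=\ell'$ and $\varphi=\varphi_s$. The function $\varphi_\infty=2\ell/\sigma$ is non-decreasing and tends to $2$ at $-\infty$. Thus $2\le\varphi_\infty\le4\log2$ for $u\le0$. For $u\ge0$, the relations $u\le\ell(u)\le u+e^{-u}$ and $1/\sigma=1+e^{-u}$ give
$$0\le\varphi_\infty(u)-2u\le2(u+2)e^{-u}.\tag{12}$$
Since $1/\varphi=1/(s\sigma)+1/\varphi_\infty$ and $s\asymp c$,
$$\varphi(u)\asymp\min\{1+u,c\}\quad(u\ge0),\qquad\varphi(u)\asymp\min\{1,ce^u\}\quad(u\le0).\tag{13}$$

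With $u=\langle a,x\rangle$, decompose
$$\|x-p(x)\|^2-\|x\|^2=\frac{\varphi(\varphi-2u)}{\|a\|^2}=n^+-n^-,\qquad n^-:=\mathbf 1_{\{u\ge0\}}\frac{\varphi^2\varphi_\infty}{s\sigma\|a\|^2}.$$
Because $\varphi_\infty-\varphi=\varphi\varphi_\infty/(s\sigma)$, the quantity $\|a\|^2n^+$ equals $\varphi(\varphi_\infty-2u)$ for $u\ge0$ and $\varphi(\varphi+2|u|)$ for $u<0$. By (12) and (13),
$$n^-\asymp\mathbf 1_{\{u\ge0\}}\frac{(1+u)\min\{1+u,c\}^2}c,\tag{14}$$
$$(1+|u|)\mathbf 1_{\{-\Lambda\le u\le0\}}\ \lesssim\ n^+\ \lesssim\ (1+|u|)\min\{1,e^{(\Lambda-|u|)/2}\}.\tag{15}$$
Put $P(x)=\mathbb En^+$, so that $N_0=P-\mathbb En^-$.

**Lemma 4.** Under Assumption 1, the following hold.

(i) $\mathbb En^-\asymp Rr^2/c$, and $R\,\mathbf 1_{\{R\le\Lambda\}}\lesssim P\lesssim\min\{R,\Lambda\}$.

(ii) $\|p(x)\|\lesssim r$, $\ \langle\nabla\Psi(x),x\rangle\lesssim Rr$, and $\|\nabla\Psi(x)\|^2\ge\delta r^2-C$.

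(iii) $\Psi(x)-\inf\Psi\lesssim R^2$.

(iv) If Assumption 2 also holds, then $P\asymp Rq(R)$, where $q(R)=\min\{1,\Lambda^2/R^2\}$.

*Proof.* (i) The upper bounds follow from (14), (15) and $1+|u|\le R$. Here we use that the right-hand side of (15) is $\mathcal O(\Lambda)$ uniformly in $u$. For the lower bounds, apply (11) to $\theta$ and to $-\theta$, respectively. On either event, $1+|u|\ge\rho R/2$.

(ii) The first two bounds follow from (7) and (13). In $\langle\nabla\Psi(x),\theta\rangle=\mathbb E[\varphi\langle a,\theta\rangle/\|a\|^2]$, the event in (11) contributes at least $\delta r$. Negative contributions have $u\le0$, where $\varphi\le3$. Thus
$$\langle\nabla\Psi(x),\theta\rangle\ge\delta r-C.\tag{16}$$
Squaring $\|\nabla\Psi(x)\|+C\ge\delta r$ gives the third bound, with new constants.

(iii) Take $C,\delta$ from (16). If $c\le C/\delta$, use $\Psi(x)-\inf\Psi\le cf(x)$. Otherwise $\Psi$ increases radially wherever $R>C/\delta$. It then has a minimizer $w$ with $\|w\|\le C/\delta$, and $\Psi(x)-\Psi(w)\le\|x-w\|^2$.

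(iv) If $R\le2\Lambda$, the upper bound follows from (i). Otherwise $\|x\|\ge R/2$, so $u$ has density at most $2/(\nu R)$. The right-hand side of (15) has integral $\mathcal O(\Lambda^2)$, which gives $P\lesssim\Lambda^2/R$.

For the lower bound, let $\tau=\min\{\nu,\Lambda/R\}$. The event $\langle a,\theta\rangle\in[-\tau,-\tau/2]$ has probability at least $\nu\tau/2$. On it, $-\Lambda\le u\le0$ and $1+|u|\ge\tau R/2$. Hence $P\gtrsim\tau^2R\gtrsim Rq(R)$. ∎

### D.2 Two Drift Inequalities

For a function $h$ of $x$, let $\mathbb A[h]=\frac1K\sum_{k<K}\mathbb Eh(x^k)$. This is an expectation under a probability measure. Define
$$M=\mathbb A[R],\qquad U=\frac{R_0^2}{1-\beta},\qquad\eta=\frac{U+\mathbb ER_K}K.$$
Then $F_K\asymp M$, so it suffices to estimate $M$.

**Lemma 5.** Under Assumption 1,
$$\mathbb A[R\omega]\lesssim\mathbb A[P]+\beta+\eta,\tag{17}$$
$$\mathbb A[P/R]\lesssim\mathbb A[\omega]+\mathbb E\|x^K\|/K,\tag{18}$$
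$$\eta\lesssim U/K+\sqrt{\mathbb A[P]/K}.\tag{19}$$

*Proof.* By Lemma 4(i) and (iii),
$$S_K\le CU+K\mathbb A[P]-\delta K\mathbb A[Rr^2/c],\qquad S_{K+1}\le S_K+C\,\mathbb ER_K.$$
Insert these bounds and Lemma 4(ii) into Lemma 3, and divide by $K$:
$$\delta\beta\varepsilon\,\mathbb A[r^2]+\delta\,\mathbb A[Rr^2/c]\le C\beta\varepsilon^2\mathbb A[Rr]+C(\mathbb A[P]+\beta+\eta).$$
Checking the cases $R\le c$ and $R>c$ shows that $Rr\le r^2+Rr^2/c$. With $\varepsilon=\min\{1,\delta/(2C)\}$, the first term on the right is therefore at most half of the left-hand side. Since $R\omega\le\beta r^2+2Rr^2/c$, we obtain (17).

For (18), write $x^{k+1}=(x^k-p^k)+\beta(p^k+v^k)$. The triangle inequality and (5) give
$$\sum_{k<K}\big(\|x^k-p^k\|-\|x^k\|\big)\le\|x^K\|+2\beta\sum_{k<K}\|p^k\|.\tag{20}$$
Moreover,
$$\|x-p\|-\|x\|=\frac{n^+-n^-}{\|x-p\|+\|x\|}.$$
The denominator is always $\lesssim R$. It is also at least $\max\{\|x\|,\|p\|\}$, which is $\gtrsim R$ when $u\ge0$, by (13). Hence $\mathbb E\|x-p\|-\|x\|\ge\delta P/R-Cr^2/c$. Taking expectations in (20) and using $\|p\|\lesssim r$ proves (18).

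Finally, Lemma 2 and $N_0\le P$ give $\mathbb E\|z^j\|^2\le CU+K\mathbb A[P]$ for all $j\le K$. By convexity, the same bound holds for $\mathbb E\|x^K\|^2$. Since $U\ge1$, (19) follows. ∎

We will also use Chebyshev's association inequality: $\mathbb A[Rh(R)]\ge M\,\mathbb A[h(R)]$ for non-decreasing $h$. It follows by averaging $(R-M)(h(R)-h(M))\ge0$.

### D.3 Proof of Theorem 1

**Part (a).** Since $\Lambda\le c$, Lemma 4(i) gives $P\lesssim r$. Also $\mathbb A[r]\ge1$. By association and (17),
$$\beta M\,\mathbb A[r]\le\mathbb A[R\omega]\lesssim\mathbb A[r]+\eta.$$
Divide by $\mathbb A[r]$, then use (19) and $\mathbb A[P]\lesssim M$:
$$\beta M\le C\big(1+U/K+\sqrt{M/K}\big).$$
Young's inequality gives $C\sqrt{M/K}\le\beta M/2+C^2/(2\beta K)$. Thus $\beta M\lesssim1+U/(\beta K)$, as claimed.

**Part (b).** If $(c,\beta)=(\infty,0)$, then $\omega=0$ and $P\gtrsim R$. Inequality (18) gives $\mathbb E\|x^K\|\gtrsim K$, which proves both claims in this case.

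In every other case, (19) shows that $\eta\to0$ as $K\to\infty$. Indeed, $\mathbb A[P]$ is bounded in $K$, by part (a) if $\beta>0$ and by Lemma 4(i) if $c<\infty$. Also $\omega\ge\beta+1/c>0$. For all sufficiently large $K$, we therefore have $\eta\le\min\{1,\mathbb A[\omega]\}$, and Lemma 5 gives
$$\mathbb A[R\omega]\lesssim\mathbb A[P]+\mathbb A[\omega],\qquad\mathbb A[P/R]\lesssim\mathbb A[\omega].\tag{21}$$
Fix such a $K$ and put $Y=\mathbb A[r^2]$. The definition of $\omega$ and Jensen's inequality give
$$\mathbb A[\omega]\le\beta M+Y/c,\qquad\mathbb A[R\omega]\ge Y^{3/2}/c.\tag{22}$$

If $M>\Lambda/2$, the claim holds. Otherwise Markov's inequality gives $\mathbb A[\mathbf 1_{\{R\le\Lambda\}}]\ge1/2$. Lemma 4(i), (21) and (22) then yield
$$1\lesssim\beta M+Y/c.$$
For $c=\infty$, this is the claim. For finite $c$, combining (17), (22) and $P\lesssim\Lambda$ gives $Y/c\lesssim(\Lambda^2/c)^{1/3}$. If $c$ exceeds a sufficiently large constant, this term can be absorbed, and $\beta M\gtrsim1$. For the remaining values of $c$, we have $M\ge1\gtrsim\Lambda$.

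**Part (c).** For SGDM,
$$(1-\beta)c\,g^k=-x^{k+1}+(1+\beta)x^k-\beta x^{k-1}.$$
At any $x$, the sampled gradient has norm $\sigma(u)\|a\|\ge\frac12\max\{\langle a,\theta\rangle,0\}$. Therefore
$$(1-\beta)c\rho/2\le\mathbb E\big[\|x^{k+1}\|+2\|x^k\|+\|x^{k-1}\|\big].$$
Sum over $1\le k\le K-2$ and use $f(x)\ge\rho\|x\|$. ∎

### D.4 Proof of Theorem 2

Theorem 1 covers $c=\infty$. Let $c<\infty$, and take $K$ large enough for (21) to hold. Since $Rq(R)\le\Lambda\sqrt{q(R)}$, Lemma 4(iv), Jensen's inequality and (21) give
$$\mathbb A[q]\lesssim\mathbb A[\omega],\qquad\mathbb A[R\omega]\le C\Big(\Lambda\sqrt{\mathbb A[\omega]}+\mathbb A[\omega]\Big).\tag{23}$$

**Upper bound.** All three terms in the claimed minimum are at least one, so we may assume $M>2C$. By association, $\mathbb A[\omega]\le\mathbb A[R\omega]/M$. The last term in (23) can thus be absorbed, which leaves
$$\mathbb A[R\omega]\lesssim\Lambda\sqrt{\mathbb A[R\omega]/M},\qquad\text{that is,}\qquad M\,\mathbb A[R\omega]\lesssim\Lambda^2.$$
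Since $\omega$ is non-decreasing, $R\omega(R)\ge(R-M/2)\,\omega(M/2)$. Also $\omega(M/2)\ge\omega(M)/4$. Averaging gives $\mathbb A[R\omega]\ge M\omega(M)/8$, so
$$M^2\omega(M)\lesssim\Lambda^2.$$
If $M>c$, then $\omega(M)\ge c$ and $M^2\lesssim\Lambda^2/c\lesssim1$. If $M\le c$, then
$$\beta M^3+M^4/c\lesssim\Lambda^2.$$
This bounds $M$ by the second and third terms of the minimum. Theorem 1(a) supplies the first.

**Lower bound.** The function $q$ is non-increasing, so Markov's inequality gives $\mathbb A[q]\ge q(2M)/2\ge q(M)/8$. By (22) and (23),
$$\min\{1,\Lambda^2/M^2\}\lesssim\beta M+Y/c.\tag{24}$$

If $Y/c\le\beta M$, then (24) yields $M\gtrsim1/\beta$ or $M^3\gtrsim\Lambda^2/\beta$. Either proves the claim.

Otherwise $\mathbb A[\omega]\le2Y/c$, and (22) and (23) give
$$Y^{3/2}/c\lesssim\Lambda\sqrt{Y/c}+Y/c.$$
Hence $Y\lesssim\Lambda\sqrt c+\sqrt Y$, and so $Y\lesssim\Lambda\sqrt c$. Now (24) reads
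$$\min\{1,\Lambda^2/M^2\}\lesssim\Lambda/\sqrt c.$$
If $M\ge\Lambda$, this gives $M\gtrsim(c\Lambda^2)^{1/4}$. If $M<\Lambda$, it gives $\sqrt c\lesssim\log c$. Then $c\lesssim1$, and again $M\ge1\gtrsim(c\Lambda^2)^{1/4}$.

Both bounds hold for all sufficiently large $K$, and $F_K\asymp M$. ∎

## E Stability on Homogeneous Networks: Proof of Theorem 4

By Cauchy–Schwarz and (5),
$$-\sum_{k<K}\langle p^k,v^k\rangle\le\sum_{k<K}\|p^k\|^2.$$
By (2), $\|p^k\|^2\le2\gamma_kf_k(x^k)$. Summing (6) with $w=0$ and inserting (3) gives
$$\|z^K\|^2+2(m-1-2\lambda)\sum_{k<K}\gamma_kf_k(x^k)\le\|x^0\|^2+2m\sum_{k<K}\gamma_kH_k.$$
Since $H_k\le\log Q$, the second claim follows.

The condition on $\beta$ is equivalent to $m-1-2\lambda\ge0$. Together with $\gamma_k\le c$, this gives $\|z^j\|^2\le\|x^0\|^2+2mcK\log Q$ for all $j\le K$. The first claim follows because $x^K$ is a convex combination of these points. ∎

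For $m=2$, the condition is $\beta\le1/3$, the constant familiar from inertial proximal methods (Alvarez and Attouch, 2001).

**Comparison with SGDM.** Take a scalar parameter and logits $(x^m,0)$ with an integer $m\ge3$. Let every batch consist of two samples with opposite labels. Then $f'(x)=\frac m2x^{m-1}\tanh(x^m/2)$, so $|f'(x)|\ge x^2/2$ for $|x|\ge1$. If $|x^0|\ge1$ and $(1-\beta)c\ge10$, induction gives
$$|x^{k+1}|\ge5|x^k|^2-3|x^k|\ge2|x^k|^2.$$
The SGDM iterates therefore satisfy $|x^K|\ge2^{2^K-1}$.
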